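# Shape Preserving Interpolants with Minimal Bending Energy: The Sharp Angle of Uniqueness and Dual Programs

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper treats convex and monotone interpolation with the true bending energy

$$\mathcal B=\int\kappa^2\,ds=\int\frac{f''(x)^2}{(1+f'(x)^2)^{5/2}}\,dx \tag{1.1}$$

as the objective. For its linearization $\int f''^2\,dx$ and cubic $C^1$-splines, Burmeister *et al.* [5] and Dietze and Schmidt [7] arrive at a strictly convex program, which they solve through an unconstrained dual. With the tangent angles $\theta_i$ at the nodes as unknowns, (1.1) gives a program of the same structure.

**PROGRAM PE.**

$$\text{Minimize }\sum_{i=1}^nF_i(\theta_{i-1},\theta_i)\quad\text{subject to }(\theta_{i-1},\theta_i)\in W_i\quad(i=1,\dots,n). \tag{1.2}$$

Here $F_i$ is the least energy of an admissible arc between consecutive points, and $W_i$ is the set where $F_i$ is finite. With $H_i^*(\xi,\eta)=\sup\{\xi a+\eta b-F_i(a,b):(a,b)\in W_i\}$, the formal dual is

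**PROGRAM DE.**

$$\text{Maximize }-\sum_{i=1}^nH_i^*(p_{i-1},-p_i)\quad\text{with }p_0=p_n=0. \tag{1.3}$$

The functional (1.1) is not convex, so neither uniqueness nor duality is evident. Both questions are answered below, each under a sharp condition on angles.

The main result (Theorem 9) concerns convex interpolation. Consider data whose chord slopes increase strictly and lie in $(-\bar\tau,\bar\tau)$, and their convex interpolants with $|f'|\le\bar\tau$. *The interpolant of least bending energy is unique for all such data if and only if*

$$2\arctan\bar\tau\le\Gamma^*\approx163.6^\circ,\qquad\text{that is,}\qquad\bar\tau\le\tan(\Gamma^*/2)\approx6.94 .$$

The angle $\Gamma^*$ is defined in Section 4. Up to this angle the minimizer has continuous curvature and PE has no other stationary point, whatever the number and spacing of the nodes. This holds although PE need not be convex. Beyond $\Gamma^*$, five points can have two minimizers.

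The second result (Theorem 11) is that PE is strictly convex if the tangent of each arc is confined to a right angle. Under a Slater condition it is then solved by DE. This covers strictly monotone data of any steepness, when vertical tangents are admitted. Here too the angle cannot be enlarged.

Without restrictions, (1.1) has no minimizer among the curves through non-collinear points (Birkhoff and de Boor [1]). Lee and Forsythe [9] derived the conditions for local minimizers, and Golomb and Jerome [8] studied manifolds of equilibria. Closest to the present work are the papers of Borbély and Johnson [2–4]. They prove existence among piecewise s-curves. When the data polygon turns by less than about $37^\circ$ at each node, they obtain curvature continuous and stable interpolants. Their uniqueness theorems concern a single arc, as do those of Miura [10] and of Miura and Wheeler [11]. The bound in Proposition 2 and the description of optimal convex arcs in Proposition 3 are essentially from [2], and short proofs are included. The dualization is that of [7]. What is added here are the second order estimates in Propositions 4 and 6, the convexity in Proposition 10, and their consequences for any number of nodes.

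## 2. FORMULATION OF THE SPLINE PROBLEMS

Let $P_0,\dots,P_n$ be points of the plane with $P_i-P_{i-1}=h_i(\cos\phi_i,\sin\phi_i)$, $h_i>0$. A curve through these points is described by its tangent angle $\theta\in H^1$ as a function of arc length. Its length is free, and $\mathcal B=\int\theta'^2ds$.

The arc from $P_{i-1}$ to $P_i$ is assigned a *window*, that is, a closed interval $J_i\ni\phi_i$ of length $|J_i|<\pi$. It is also declared either *free* or *convex*. A curve is *admissible* if $\theta\in J_i$ on the $i$th arc and $\theta$ is nondecreasing on every convex arc. Minimizing first over each arc with given end angles yields PE.

In **convex interpolation** two further angles $\phi_0,\phi_{n+1}$ are given, with

$$\phi_0<\phi_1<\dots<\phi_n<\phi_{n+1}. \tag{2.1}$$

All arcs are convex and $J_i=[\phi_{i-1},\phi_{i+1}]$. An arc always attains the direction of its chord. Hence for $-\phi_0=\phi_{n+1}=\arctan\bar\tau$ the admissible curves are exactly the graphs of the convex $H^2$-interpolants with $|f'|\le\bar\tau$.

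In **monotone interpolation** the abscissae increase and all arcs are free. One takes $J_i=[0,\pi/2]$ if $\phi_i\ge0$, and $J_i=[-\pi/2,0]$ otherwise. Vertical tangents are thus allowed. Replacing $\pi/2$ by a smaller angle gives graphs of functions with a slope bound.

**PROPOSITION 1.** *If an admissible curve exists, then one of least energy exists.*

Indeed, the length of the $i$th arc lies between $h_i$ and $h_i/\cos(|J_i|/2)$. After each arc is referred to a fixed parameter interval, weak compactness in $H^1$ applies.

A single arc will be normalized by $h=1$, $\phi=0$. Energy and curvature then have to be divided by $h$ on return. Let $\mathcal T=\operatorname{span}\{\cos,\sin\}$. The arc has the right chord if and only if $\int v(\theta)\,ds=v(0)$ for all $v\in\mathcal T$. Therefore, if $v\in\mathcal T$ is nonnegative on the range of $\theta$,

$$\mathcal B\ge2\int\sqrt{v(\theta)}\,|\theta'|\,ds-v(0), \tag{2.2}$$

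with equality if and only if $\theta'^2=v(\theta)$. Put

$$S(t)=\int_0^t\sqrt{\sin s}\,ds,\qquad y(t)=\frac{\sqrt{\sin t}}{S(t)},\qquad\text{so that}\quad y'=\tfrac12y\cot t-y^2 .$$

**PROPOSITION 2.** *An arc with end angles $a,b$ and with $\max\theta=M>0$ has energy at least*

$$\Psi(a,b,M)=\frac{(S(M-a)+S(M-b))^2}{\sin M}. \tag{2.3}$$

*If $\Psi>0$, then this bound is attained if and only if $\partial_M\Psi\le0$, and by one arc only. Its angle rises from $a$ to $M$, may stay there, and falls to $b$.*

*Proof.* Use (2.2) with $v(t)=\Lambda\sin(M-t)$ and $\sqrt\Lambda=(S(M-a)+S(M-b))/\sin M$. Equality requires a monotone rise and fall with $\theta'^2=v(\theta)$, which leaves free only the length of a segment of direction $M$. The chord condition for $\sin(M-t)$ holds by the choice of $\Lambda$. The condition for $\cos(M-t)$ gives the segment the length

$$\cos M-2\Lambda^{-1/2}\big(\sqrt{\sin(M-a)}+\sqrt{\sin(M-b)}\big)=-\sin M\;\partial_M\log\Psi .\qquad\square$$

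The following criterion will be used twice. A continuous function on an interval is convex if, near each interior point, it has a convex minorant touching it at that point. Otherwise, subtract a chord that the function exceeds and consider the last point where the difference is maximal.

## 3. CONVEX ARCS

Let $E(\alpha,\beta)$ be the least energy of a normalized convex arc with end angles $-\alpha$ and $\beta$, where $\alpha,\beta\ge0$ and $\gamma=\alpha+\beta<\pi$. Then $E(0,0)=0$, and $E=\infty$ if exactly one argument vanishes.

Now let $\alpha,\beta>0$ and set

$$A(t)=\frac{\sin(\beta-t)}{\sin\gamma},\qquad B(t)=\frac{\sin(t+\alpha)}{\sin\gamma}.$$

The $v\in\mathcal T$ which are nonnegative on $[-\alpha,\beta]$ are the functions $v=\kappa_0^2A+\kappa_1^2B$ with $\kappa_0,\kappa_1\ge0$.

**PROPOSITION 3.** *For $\alpha,\beta>0$,*

$$E(\alpha,\beta)=\max_{\kappa_0,\kappa_1\ge0}\Big\{2\int_{-\alpha}^{\beta}\sqrt v\,dt-v(0)\Big\}. \tag{3.1}$$

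*The maximizer is unique and nonzero. The optimal arc is unique and has curvature $\sqrt{v(\theta)}$. One has $E\ge S(\gamma)^2/\sin\alpha$, and*

$$E=S(\gamma)^2/\sin\alpha\iff\kappa_0=0\iff\cot\alpha\ge2y(\gamma). \tag{3.2}$$

*The same holds with $\beta,\kappa_1$ in place of $\alpha,\kappa_0$. The function $E$ is $C^1$, and locally it becomes convex on adding a multiple of $\alpha^2+\beta^2$.*

*Proof.* By (2.2), $E$ is at least the right side of (3.1). The expression in braces is strictly concave in $v$. It tends to $-\infty$ at infinity and is positive for small $v\ne0$. At its maximizer,

$$\int Av^{-1/2}dt\le A(0),\qquad\int Bv^{-1/2}dt\le B(0),$$

with equality in the first if $\kappa_0>0$ and in the second if $\kappa_1>0$.

Take the arc $ds=d\theta/\sqrt{v(\theta)}$. If $v$ vanishes at one end, attach there a segment whose length is the defect in the corresponding inequality. This arc has the right chord, and it is the only one giving equality in (2.2). The lower bound and (3.2) follow from Proposition 2 with $M=b$, and by reflection.

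Finally substitute $t=-\alpha+s\gamma$. The expression in braces then has first and second derivatives in $(\alpha,\beta)$ that are locally bounded and continuous in all variables, and the maximizers are locally bounded. Thus $E$ is locally a maximum of functions with uniformly bounded Hessians. Since the maximizer is unique, $E$ is $C^1$ by Danskin's theorem [6]. $\square$

The lower bounds show that $E$ is lower semicontinuous on its whole triangle. For $\gamma\le\pi/2$ one has $A,B\le1$, and (3.1) gives

$$\frac{S(\gamma)^2}{\sin\min(\alpha,\beta)}\le E\le\frac{\gamma^2\sin\gamma}{\sin\min(\alpha,\beta)}. \tag{3.3}$$

Near each point with $\alpha,\beta>0$, the function $E$ has a smooth minorant touching it at that point. Let $D(x,u)$ be the second derivative of this minorant in the direction $(x,u)$. There are two cases.

*Regular case, $\kappa_0\kappa_1>0$.* Here $E$ itself is smooth, by the implicit function theorem. Writing $\ell_0,\ell_1$ for the end values of $\ell\in\mathcal T$, one gets from (3.1)

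$$D=\max_{\ell\in\mathcal T}\Big\{\frac{2\ell_0x-v'(-\alpha)x^2}{\kappa_0}+\frac{2\ell_1u+v'(\beta)u^2}{\kappa_1}-\frac12\int_{-\alpha}^{\beta}\ell^2v^{-3/2}dt\Big\}. \tag{3.4}$$

*Straight case, say $\kappa_0=0$.* The minorant is $S(\gamma)^2/\sin\alpha$. With $y=y(\gamma)$, $z=\cot\alpha\ge2y$ and $g=x+u$, one finds

$$\kappa_1=yE,\qquad D/E=2(zx-yg)^2+x^2+y\cot\gamma\;g^2. \tag{3.5}$$

Differentiating (3.1) or the minorant also shows that

$$\partial_\alpha E=2\kappa_0\ \text{ if }\kappa_0>0,\qquad\partial_\alpha E\le0\ \text{ if }\kappa_0=0, \tag{3.6}$$

and likewise for $\beta$.

For $\gamma>\pi/2$ and large $z$, the form (3.5) is indefinite. So $E$ is not convex beyond a right angle. Below a right angle it is convex with a definite margin.

**PROPOSITION 4.** *If $\gamma\le\pi/2$, then $D(x,u)-\cot\gamma\,(\kappa_0x^2+\kappa_1u^2)$ is positive definite. The function $E$ is strictly convex on the part of its effective domain where $\gamma\le\pi/2$.*

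*Proof.* In the straight case put $C=\cot\gamma\in[0,z]$. The form divided by $E$ is

$$2(zx-yg)^2+x^2+yC(2gx-x^2).$$

It is positive for $x=0\ne g$. For $x=1$ its minimum over $g$ is $1+C(2z-y-C/2)\ge1$.

In the regular case,

$$v'(\beta)=\frac{\kappa_1^2\cos\gamma-\kappa_0^2}{\sin\gamma},\qquad-v'(-\alpha)=\frac{\kappa_0^2\cos\gamma-\kappa_1^2}{\sin\gamma}.$$

Choose $\ell_0=\kappa_1^2x/\sin\gamma$ and $\ell_1=\kappa_0^2u/\sin\gamma$ in (3.4). The form is then at least

$$Q\sin\gamma-\frac12\int\ell^2v^{-3/2}dt,\qquad Q=\frac{\ell_0^2}{\kappa_0\kappa_1^2}+\frac{\ell_1^2}{\kappa_1\kappa_0^2}.$$

By Cauchy's inequality, $\ell^2\le Q(\kappa_0\kappa_1^2A^2+\kappa_1\kappa_0^2B^2)$.

The variable $\sigma=\kappa_1^2B/v$ increases from $0$ to $1$, with $d\sigma=\kappa_0^2\kappa_1^2\,dt/(v^2\sin\gamma)$. For every $\gamma<\pi$ this gives

$$\kappa_0\kappa_1^2\int A^2v^{-3/2}dt=\sin\gamma\int_0^1\frac{A^{5/2}}{\sqrt{1-\sigma}}\,d\sigma,\qquad\kappa_1\kappa_0^2\int B^2v^{-3/2}dt=\sin\gamma\int_0^1\frac{B^{5/2}}{\sqrt\sigma}\,d\sigma. \tag{3.7}$$

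For $\gamma\le\pi/2$, $A$ decreases and $B$ increases. Moreover $A^2+B^2\le A^2+B^2+2AB\cos\gamma=1$. Chebyshev's inequality for oppositely ordered functions now yields, for $Q>0$,

$$\frac12\int\ell^2v^{-3/2}dt\le Q\sin\gamma\int_0^1(A^{5/2}+B^{5/2})\,d\sigma<Q\sin\gamma .$$

This proves the first assertion. The second follows from the criterion in Section 2. The origin is included because, by (3.3), $E$ is continuous on rays. $\square$

## 4. THE CRITICAL ANGLE

For $\gamma\in[143.9^\circ,144^\circ]$ put $T=-\tan\gamma$, $y=y(\gamma)$ and

$$r=\frac{2(2y-T)}{1+2yT},\qquad c_1=\frac1T+\frac{r+1/T}{1-r/(2y)},\qquad c_2=\frac{4(T-r)}{1+rT}. \tag{4.1}$$

One has $S(\pi)=2.39628\ldots$. In this range, $S(\pi-\delta)=S(\pi)-\frac23\delta^{3/2}+\frac1{42}\delta^{7/2}$ up to an error below $2\cdot10^{-5}$. This gives the following values.

| $\gamma$ | $T$ | $y$ | $c_1$ | $c_2$ |
|---|---|---|---|---|
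| $143.9^\circ$ | 0.72921 | 0.37125 | 2.793 | 2.813 |
| $144^\circ$ | 0.72654 | 0.37057 | 2.808 | 2.792 |

Hence $c_1=c_2$ at some $\gamma^*$ in this interval. Define $\varepsilon^*\in(0,\pi/2)$ and $\Gamma^*$ by

$$\cot\varepsilon^*=c_1(\gamma^*)=c_2(\gamma^*),\qquad\Gamma^*=\gamma^*+\varepsilon^*. \tag{4.2}$$

From now on $r=r(\gamma^*)$. Since $T$ and $y$ are monotone, the table gives $0.015<r<0.021$ and $2.77<\cot\varepsilon^*<2.83$. Thus $163^\circ<\Gamma^*<164^\circ$. Numerically $\gamma^*\approx143.95^\circ$ and $\Gamma^*\approx163.60^\circ$. Theorem 9 will show that $\Gamma^*$ does not depend on the choice of the root.

Set

$$K(t,c)=\frac{r^2-2}{2y(t)}-2r-\cot t+\frac{(r-\cot t)^2}{c+\cot t},\qquad\lambda(t)=r\sin t-\cos t .$$

Then

$$\sqrt{\sin t}\;K(t,c)=P(t)+\frac{\lambda(t)^2}{(c+\cot t)\sin^{3/2}t},\qquad P'(t)=\frac{\lambda(t)^2}{2\sin^{3/2}t}, \tag{4.3}$$

where $P=(r^2/2-1)S-(2r+\cot t)\sqrt{\sin t}$.

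**PROPOSITION 5.** *One has $K(\gamma^*,\cot\varepsilon^*)=0$. If $t\ge\pi/2$, $\varepsilon>0$ and $t+\varepsilon<\Gamma^*$, then $K(t,\cot\varepsilon)<0$.*

*Proof.* Inserting $c_1$ gives $K=2/T-1/y-r(1+1/(2yT))$ at $\gamma^*$. This vanishes by the definition of $r$.

Since $K(t,\cot\varepsilon)$ increases strictly with $\varepsilon$, it remains to show that

$$k(t)=\sqrt{\sin t}\;K(t,\cot(\Gamma^*-t))\le0\quad\text{on }[\pi/2,\Gamma^*).$$

By (4.3),

$$k'(t)=\frac{\lambda^2\sin(\Gamma^*-t)}{2\sqrt{\sin t}\,\sin\Gamma^*}\Big(\frac{4\lambda'}{\lambda}-\cot(\Gamma^*-t)\Big).$$

The last factor decreases strictly. It vanishes at $\gamma^*$ because $\cot\varepsilon^*=c_2$. So $k$ has its maximum at $\gamma^*$, where it is zero. $\square$

The next proposition bounds the lack of convexity of an arc that turns by more than a right angle.

**PROPOSITION 6.** *Let $\gamma>\pi/2$, $\varepsilon_0,\varepsilon_1>0$ and $\varepsilon_0+\gamma+\varepsilon_1<\Gamma^*$. Then*

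$$D(x,u)+\kappa_0\cot\varepsilon_0\;x^2+\kappa_1\cot\varepsilon_1\;u^2 \tag{4.4}$$

*is positive definite.*

*Proof.* Consider first the straight case $\kappa_0=0$. Since $r>0$ and $z\ge2y$,

$$2(zx-yg)^2\ge2rx(zx-yg)-\tfrac12r^2x^2\ge2ry\,(x^2-xu)-\tfrac12r^2x^2 .$$

Insert this into (3.5) and put $q=\cot\varepsilon_1+\cot\gamma>0$. One obtains

$$\frac{D+\kappa_1\cot\varepsilon_1\,u^2}{yE}\ge-K(\gamma,\cot\varepsilon_1)\,x^2+q\Big(u-\frac{r-\cot\gamma}{q}\,x\Big)^2. \tag{4.5}$$

The right side is positive definite by Proposition 5.

In the regular case, a shift of $t$ gives $v=\Lambda\sin t$ on $[t_0,t_1]\subset(0,\pi)$, with $t_1-t_0=\gamma$. By homogeneity let $\Lambda=1$. Put

$$q_0=\cot t_0-\cot\varepsilon_0,\qquad q_1=\cot t_1+\cot\varepsilon_1 .$$

Then (4.4) equals

$$-\kappa_0q_0x^2+\kappa_1q_1u^2+\max_{\ell\in\mathcal T}\Big\{\frac{2\ell_0x}{\kappa_0}+\frac{2\ell_1u}{\kappa_1}-\frac12\int\ell^2v^{-3/2}dt\Big\}.$$

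The maximum is positive definite in $(x,u)$, so nothing remains to be proved if $q_0\le0\le q_1$.

By symmetry, assume $q_0>0$, that is, $\nu=\varepsilon_0-t_0>0$. Then $t_1+\varepsilon_1<\Gamma^*-\nu$, so $q_1>0$. Also $\varepsilon_0<74^\circ$. It suffices to find one $\ell\in\mathcal T$ with

$$\frac12\int\ell^2v^{-3/2}dt+\frac{\ell_1^2}{\kappa_1^3q_1}<\frac{\ell_0^2}{\kappa_0^3q_0}. \tag{4.6}$$

Indeed, for $x\neq0$ scale $\ell$ so that $\ell_0=\kappa_0^2q_0x$, and complete the square in $u$. For $x=0$ take $\ell=0$.

(a) *Suppose $\varepsilon_0\le64^\circ$ or $\sin t_0\le0.15$.* Take $\ell=\lambda$. By (4.3), inequality (4.6) reads

$$\kappa_1K(t_1,\cot\varepsilon_1)<\kappa_0K(t_0,-\cot\varepsilon_0).$$

The left side is negative by Proposition 5. For the right side write $c=\cot t_0$ and $d=\cot\varepsilon_0$, so that $c>d>0.286$. Differentiation shows $S(t)\le\frac23\sin^{3/2}t/\cos t$ for $t<\pi/2$. Hence $1/y(t_0)\le2/(3c)$, and

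$$K(t_0,-d)\ge d-4r+\frac{(d-r)^2}{c-d}-\frac2{3c}.$$

If $\sin t_0\le0.15$, then $2/(3c)<0.11$ and $d-4r>0.2$. If $\varepsilon_0\le64^\circ$, then $d>0.487$, and Cauchy's inequality gives

$$d-4r+\frac{(d-r)^2}{c-d}\ge\frac{\big(\sqrt{d(d-4r)}+d-r\big)^2}{c}>\frac{0.81}{c}.$$

In both cases $K(t_0,-d)>0$.

(b) *Suppose $\varepsilon_0>64^\circ$ and $\sin t_0>0.15$.* Then $\gamma<100^\circ$. Take $\ell=A$. By (3.7) and $A\le1/\sin\gamma$, the left side of (4.6) is at most $\sin^{-3/2}\gamma/(\kappa_0\sin t_1)$. The right side equals $\sin\varepsilon_0/(\kappa_0\sin\nu)$. Since $90^\circ<t_1<164^\circ-\nu$,

$$\frac{\sin\varepsilon_0\sin t_1}{\sin\nu}>\frac{\sin\varepsilon_0\sin(\nu+16^\circ)}{\sin\nu}=\sin(\varepsilon_0+16^\circ)+\frac{\sin16^\circ\sin t_0}{\sin\nu}>0.984+0.041 .$$

On the other hand, $\sin^{-3/2}\gamma<1.024$. So (4.6) holds. $\square$

## 5. CONVEX SPLINE INTERPOLATION

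Assume (2.1) and put $\alpha_i=\phi_i-\theta_{i-1}$, $\beta_i=\theta_i-\phi_i$, $\gamma_i=\alpha_i+\beta_i$. Then PE takes the following form.

**PROGRAM PC.**

$$\text{Minimize }\ \Phi(\theta)=\sum_{i=1}^n\frac{E(\alpha_i,\beta_i)}{h_i}\quad\text{subject to }\ \phi_i\le\theta_i\le\phi_{i+1}\quad(i=0,\dots,n). \tag{5.1}$$

Put $\Phi=\infty$ outside this box. A point $\theta$ is *stationary* if $\Phi(\theta)<\infty$ and $\Phi(\theta')\ge\Phi(\theta)-o(|\theta'-\theta|)$ as $\theta'\to\theta$. With $\phi_{-1}=\phi_0$ and $\phi_{n+2}=\phi_{n+1}$, the condition for uniqueness is the local one

$$\phi_{i+2}-\phi_{i-2}\le\Gamma^*\qquad(i=1,\dots,n). \tag{5.2}$$

It implies that any three consecutive arcs together turn by at most $\Gamma^*$.

**PROPOSITION 7.** *Under (5.2), PC has exactly one stationary point. The corresponding curve has continuous curvature, which vanishes at both ends.*

*Proof. Step 1: multipliers.* Let $\theta$ be stationary. Two adjacent arcs cannot both be segments. If the $i$th arc is not a segment, put

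$$p_{i-1}=\partial_\alpha E(\alpha_i,\beta_i)/h_i,\qquad p_i=\partial_\beta E(\alpha_i,\beta_i)/h_i .$$

Where two such arcs meet, $\theta_i$ can be varied in both directions, so the two definitions of $p_i$ agree. Put $p_0=0$ if the first arc is a segment, and $p_n=0$ if the last one is.

If the $i$th arc is a segment, give it the angles $(s\alpha,s\beta)$ with arbitrary $\alpha,\beta>0$. By (3.3) this changes $\Phi$ by $-s(p_{i-1}\alpha+p_i\beta)+O(s^2)+o(s)$. Hence $p_{i-1},p_i\le0$.

Varying $\theta_0$ shows that $p_0\le0$, with $p_0=0$ unless $\theta_0=\phi_0$. The same applies at the other end.

By (3.6), the curvature at $P_i$ is $\max(p_i,0)/2$ from either side. This proves the assertion on curvature.

*Step 2: every stationary point is a strict local minimizer.* Let $\theta'$ be feasible, and let $x_i,u_i$ be the increments of $\alpha_i,\beta_i$. Since $u_i=-x_{i+1}$,

$$\sum_i(p_{i-1}x_i+p_iu_i)=p_0x_1+p_nu_n\ge0 .$$

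Therefore

$$\Phi(\theta')-\Phi(\theta)\ge\sum_{i=1}^n\Big\{\frac{E(\alpha_i+x_i,\beta_i+u_i)-E(\alpha_i,\beta_i)}{h_i}-p_{i-1}x_i-p_iu_i\Big\}.$$

For a segment, $x_i,u_i\ge0$, and by (3.3) its term is at least a positive multiple of $x_i^2+u_i^2$. For any other arc the term is at least $D_i(x_i,u_i)/(2h_i)-o(x_i^2+u_i^2)$.

Call an arc *large* if $\gamma_i>\pi/2$. By (5.2), the neighbours of a large arc are not large. Choose numbers $\varepsilon_0,\varepsilon_1$ for each large arc as follows.

- At an end with positive curvature there is a neighbouring arc, and it is not a segment. Take $\varepsilon$ slightly smaller than its turning angle.
- At an end with zero curvature take $\varepsilon>0$ very small.

At least one end has positive curvature. So (5.2) allows the choice $\varepsilon_0+\gamma_i+\varepsilon_1<\Gamma^*$.

Add the two extra terms of (4.4), divided by $h_i$, to $D_i/h_i$. Subtract the same terms from the forms of the neighbours. The sum is unchanged.

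The form of each large arc is now positive definite by Proposition 6. The others remain positive definite by Proposition 4. Here one uses that curvature is continuous at the nodes, and that each $\varepsilon$ may be taken as close to the neighbour's turning angle as desired. So $\theta$ is a strict local minimizer.

*Step 3: uniqueness.* This step is a version of the classical mountain pass argument, with the proximal map in place of a gradient flow.

The function $\Phi\ge0$ is lower semicontinuous and has a convex effective domain. By Propositions 3 and 4, near each point of this domain it becomes convex on adding a multiple of $|\theta|^2$. A minimizer exists and is stationary.

Suppose $\theta^1\ne\theta^2$ are stationary. Then $\Phi$ is bounded on the segment joining them. Let $c$ be the infimum of the levels whose sublevel sets contain both points in one component. A decreasing intersection of compact connected sets is connected. So some compact connected set $Z\subset\{\Phi\le c\}$ contains both points.

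For $\theta\in Z$ let

$$\Phi_N(\theta)=\min_{\theta'}\{\Phi(\theta')+N|\theta'-\theta|^2\}\le\Phi(\theta).$$

This function is continuous, and every minimizer lies within $\sqrt{c/N}$ of $\theta$. Choose $N$ large. By compactness of $Z$ and the local convexity just noted, the minimizer $\Pi\theta$ is then unique for all $\theta\in Z$. Hence $\Pi$ is continuous. By Step 2, $\Pi$ also fixes $\theta^1$ and $\theta^2$.

If $\Phi_N(\theta)=c$ for some $\theta\in Z$, then $\Phi(\theta)=c$ and $\Pi\theta=\theta$. So $\theta$ is stationary, and by Step 2 it is isolated in $Z$. This is impossible. Thus $\Phi\le\max_Z\Phi_N<c$ on the connected set $\Pi(Z)$, which contains $\theta^1$ and $\theta^2$. This contradicts the definition of $c$. $\square$

**PROPOSITION 8.** *For every $\Gamma\in(\Gamma^*,\pi)$ there are data with $n=4$ and $\phi_5-\phi_0=\Gamma$ for which PC has at least two minimizers.*

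*Proof.* Write $\psi_j=\phi_{j+1}-\phi_j$. Define $\alpha^*$ by $\cot\alpha^*=2y(\gamma^*)$, and put $\beta^*=\gamma^*-\alpha^*$. Fix $\eta>0$ with $\Gamma-4\eta>\Gamma^*$ and $\gamma^*+\eta<150^\circ$.

*The data.* Take $\psi_3=\psi_4=\eta$. For $0\le s\le\eta$ let

$$R(s)=\min\{E(s,b)+E(\eta-b,b'):0\le b,b'\le\eta\}.$$

This function is finite, lower semicontinuous and convex. By Proposition 4, the problem of minimizing over $s,b,b'$ together has a unique solution, which is therefore symmetric. If $s=0$ there, both arcs would be segments, which is impossible. Hence one can choose $\psi_2\in(0,\eta)$ such that the left derivative of $R$ at $\psi_2$ is a negative number $-m$.

Put

$$\psi_0=\alpha^*+\eta,\qquad\psi_1=\beta^*+\varepsilon,\qquad\varepsilon=\Gamma-\gamma^*-3\eta-\psi_2>\varepsilon^* .$$

Then $\sum\psi_j=\Gamma$. For parameters $N,\mu>0$ take

$$h_1=1,\qquad h_2=4mN/\mu^2,\qquad h_3=h_4=1/N .$$

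*The limit problem.* Minimize $\Phi-NR(\psi_2)$ over all variables except $(\alpha,\beta)=(\alpha_1,\beta_1)$. The result is $E(\alpha,\beta)+G(\psi_1-\beta)$, where

$$G(s)=\min_{0\le b\le\psi_2}\Big\{\frac{\mu^2E(s,b)}{4mN}+N\big(R(\psi_2-b)-R(\psi_2)\big)\Big\}.$$

From $E(s,b)\ge S(s)^2/b$ and the convexity of $R$ one gets $G(s)\ge\mu S(s)$. The choice $b=\mu S(s)/(2mN)$, together with (3.2), shows that $G(s)\to\mu S(s)$ as $N\to\infty$.

The same holds when $\mu$ varies and tends to a positive limit. Consequently, limit points of the optimal pairs $(\alpha,\beta)$ minimize

$$\Phi^\mu(\alpha,\beta)=E(\alpha,\beta)+\mu S(\psi_1-\beta)\quad\text{on }[0,\psi_0]\times[0,\psi_1].$$

For small $\mu$ all minimizers of $\Phi^\mu$ have $\beta<\beta^*$, and for large $\mu$ they all have $\beta>\beta^*$.

Suppose PC were uniquely solvable for all $N$ and $\mu$. Its solution would then depend continuously on $\mu$. For large $N$ one would have $\beta_1=\beta^*$ at some $\mu_N$ in a fixed compact subinterval of $(0,\infty)$. In the limit, some $\Phi^\mu$ would have a minimizer $(\alpha,\beta^*)$.

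*The contradiction.* Let $\tilde E=S(\alpha+\beta)^2/\sin\alpha\le E$. For $\beta=\beta^*$ one has $\partial_\alpha\log\tilde E=2y(\gamma)-\cot\alpha$. At any zero of this function in $(0,\psi_0]$, its derivative is $1+2y^2+y\cot\gamma$. This is positive because $\cot\gamma>-2$. So $\alpha^*$ is the only zero and the only minimizer of $\tilde E(\cdot,\beta^*)$. Since $E=\tilde E$ there, it follows that $\alpha=\alpha^*$.

By (3.2), $\Phi^\mu$ coincides with the smooth function $\tilde\Phi=\tilde E+\mu S(\psi_1-\beta)$ on one side of the curve $\cot\alpha=2y(\gamma)$. This curve passes through $(\alpha^*,\beta^*)$ and is smoothly parametrized there by $\beta$. As $\partial_\alpha\tilde\Phi=0$ at this point, minimality along the curve gives $\partial_\beta\tilde\Phi=0$. That is, $\mu S'(\varepsilon)=2\kappa_1$.

The second differential of $\tilde\Phi$ is therefore $D+\kappa_1\cot\varepsilon\;u^2$. It must be nonnegative on an open half-plane of directions, and hence on all directions.

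Now take $x=1$ and $u=1-r/(2y)$. Since $z=2y$, equality holds in (4.5). For $\varepsilon_1=\varepsilon^*$ the right side of (4.5) vanishes, by (4.1), (4.2) and Proposition 5. As $\varepsilon>\varepsilon^*$ and $u\neq0$, the second differential is negative in this direction. This is the required contradiction. $\square$

Propositions 3, 7 and 8 together give the main result on convex interpolation.

**THEOREM 9.** *Under (2.1) and (5.2) there is exactly one admissible convex interpolant of least bending energy, for arbitrary $n$ and arbitrary chord lengths. Its curvature is continuous and vanishes at both ends, and PC has no other stationary point. In (5.2), $\Gamma^*$ cannot be replaced by any larger angle.*

*In particular, consider all data with strictly increasing chord slopes in $(-\bar\tau,\bar\tau)$. The minimizer of (1.1) among the convex interpolants with $|f'|\le\bar\tau$ is unique for all of them if and only if $\bar\tau\le\tan(\Gamma^*/2)$.*

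For the last statement, rotate the data of Proposition 8 so that $\phi_0=-\phi_5$.

## 6. MONOTONE SPLINE INTERPOLATION AND THE DUAL PROGRAM

Let $F(a,b)$ be the least energy of a normalized free arc with end angles $a,b$ and window $J$. If $0$ is an endpoint of $J$, the arc is a segment and $F$ is finite at the origin only. Assume therefore that $0$ is an interior point.

**PROPOSITION 10.** *If $|J|\le\pi/2$, then $F$ is finite, continuous and strictly convex on $J\times J$, and each of its values is attained by exactly one arc.*

*Proof.* The function $S$ is strictly convex on $[0,\pi/2]$, and $\sin M$ is strictly concave. Hence $\Psi$ is convex in $(a,b,M)$, and strictly so on segments where it is positive. Let

$$F^+(a,b)=\inf\{\Psi(a,b,M):M\in J,\ M>0,\ M\ge a,\ M\ge b\}.$$

Then $F^+$ is continuous and convex, and strictly convex on segments where it is positive. It vanishes at the origin, and elsewhere the infimum is attained. Define $F^-$ in the same way by reflection. Proposition 2 gives $F\ge\max(F^+,F^-)$.

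At the origin the segment is the only optimal arc. If $a,b\le0$ and $(a,b)\ne(0,0)$, then $\Psi\to\infty$ as $M\to0$. So $\partial_M\Psi\le0$ at the minimizing $M$. By Proposition 2, $F=F^+$ and the optimal arc is unique. Likewise $F=F^-$ if $a,b\ge0$.

Since $F(a,b)=F(b,a)$, it remains to consider $a=-\alpha<0<\beta=b$. Here

$$\partial_M\log\Psi\big|_{M=b}=2y(\gamma)-\cot\beta .$$

If this is nonpositive, then again $\partial_M\Psi\le0$ at the minimizing $M$, and $F=F^+$ with a unique arc. If $\cot\alpha\ge2y(\gamma)$, then $F=F^-$ in the same way.

Otherwise the regular case of Section 3 occurs, and we claim that $F=E$. Write the maximizer in (3.1) as $v=\Lambda\sin(M_v-t)$, where $M_v-\pi<a<b<M_v$. If the range of an arc lies in $[M_v-\pi,M_v]$, then (2.2) gives $\mathcal B\ge E$, with equality only for the optimal convex arc.

Suppose instead that its maximal angle $M$ exceeds $M_v$. The function $\Psi(a,b,\cdot)$ is convex and has positive derivative at $b$. Hence

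$$\mathcal B\ge\Psi(a,b,M)\ge\Psi(a,b,M_v)>2\sqrt\Lambda\,\big(S(M_v-a)-S(M_v-b)\big)-\Lambda\sin M_v=E .$$

The case $\min\theta<M_v-\pi$ is symmetric. This proves the claim.

Thus $F$ is given by $E$ on the relatively open set $U$ of regular pairs, and by $\max(F^+,F^-)$ elsewhere. On $U$ one has $\tan\min(\alpha,\beta)>1/(2y(\gamma))$. So the closure of $U$ meets the axes only at the origin, and there $E\to0$ by (3.3). On the rest of the boundary of $U$ the two expressions agree, by (3.2). Hence $F$ is continuous.

At each point one of $F^+$, $F^-$, $E$ is a local convex minorant touching $F$, so $F$ is convex. Away from the origin this minorant is locally strictly convex, so $F$ is affine on no segment. $\square$

Now let $|J_i|\le\pi/2$ for all $i$. By Propositions 4 and 10, each $F_i$ is lower semicontinuous and strictly convex on the bounded convex set $W_i$. So the supremum defining $H_i^*$ is attained at exactly one point. The function $H_i^*$ is therefore $C^1$, with this point as its gradient.

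The dualization of [7] now applies. Suppose the Slater condition

$$(\theta_{i-1},\theta_i)\in\operatorname{ri}W_i\quad(i=1,\dots,n)\quad\text{for some }\theta \tag{6.1}$$

holds. By the sum rule for subdifferentials [12, Theorem 23.8], there are then $p_i$ with $p_0=p_n=0$ and $(p_{i-1},-p_i)\in\partial F_i$ at the solution of PE. By Young's inequality, $p$ solves DE and the two optimal values agree. Conversely, for every solution $p$ of DE equality holds in each of the $n$ Young inequalities. This means

$$\theta_{i-1}=\partial_1H_i^*(p_{i-1},-p_i),\qquad\theta_i=\partial_2H_i^*(p_{i-1},-p_i)\qquad(i=1,\dots,n). \tag{6.2}$$

It remains to see that the right angle is the limit. Let $\varepsilon>0$ be small, put $M=\pi/2+\varepsilon$, and choose $\delta\in(0,\varepsilon)$ with $\cot\delta>2$. Take $n=2^k$ free arcs with unit chords. For odd $i$ let $\phi_i=M-\delta$ and $J_i=[-\varepsilon,M]$. For even $i$ take the negatives. Force $\theta_0=\theta_n=0$ by attaching a horizontal chord with window $\{0\}$ at each end.

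Suppose the minimizer were unique. Mirror symmetry would give $\theta_{n/2}=0$. Applying the same argument to the halves, the quarters and so on would give $\theta_i=0$ for all $i$.

Since $y\le1$ on $[\pi/2,\pi)$, the bound of Proposition 2 decreases in the maximal angle. Each arc would therefore have energy $4S(M)^2/\sin\delta$. With $\theta_i=(-1)^i\varepsilon$ for $0<i<n$, however, all but two arcs can be given the energy

$$\big(S(M-\varepsilon)+S(M+\varepsilon)\big)^2/\sin\delta .$$

This is smaller, because $S$ is strictly concave on $[\pi/2,\pi]$. For large $n$ one gets a contradiction. By Proposition 1 there are thus at least two minimizers.

The results of this section are collected in

**THEOREM 11.** *Let each arc be free or convex, with a window of length at most $\pi/2$, and suppose an admissible curve exists. Then PE is strictly convex and there is exactly one admissible curve of least bending energy. If (6.1) holds, then the unconstrained concave $C^1$ program DE is solvable, its value is the least energy, and each of its solutions yields the optimal tangent angles by (6.2). The bound $\pi/2$ cannot be increased without losing uniqueness.*

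In monotone interpolation the choice $\theta_i=0$ is always feasible. Uniqueness therefore holds there for arbitrary function values, with vertical tangents admitted. Condition (6.1) holds for all strictly monotone data. It also holds in convex interpolation whenever $\phi_{i+1}-\phi_{i-1}\le\pi/2$ for all $i$. For convex data with larger angles satisfying (5.2), no duality is asserted, but by Theorem 9 any stationary point of PC is the global minimizer.
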